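# Mean Weights Control the Variance of Interpolating Regression Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

When a randomized experiment has more covariates than units, regression adjustment can be carried out with the minimum-norm least squares fit. Existing design-based analysis bounds the bias and the fluctuation of this estimator separately. We ask whether it can fluctuate without being biased. For every fixed covariate matrix whose Gram matrix has bounded condition number, we show that both errors are governed by the expected weights that the estimator gives to the units. In particular, the estimator is uniformly consistent if and only if it is uniformly asymptotically unbiased. No incoherence condition or outcome model is needed. The quantitative relation has a phase transition. Below an explicit condition number, the worst-case standard deviation has the exact order of $\sqrt n$ times the largest absolute expected weight. At every condition number it is bounded by a power of this quantity. The best power tends to zero as the condition number grows: all expected weights can be $O(1/n)$ while a binary outcome gives standard deviation at least $n^{-\varepsilon}$.

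## 1 INTRODUCTION

In the design-based view of an experiment, covariates and potential outcomes are fixed and only the treatment assignment is random. The standard way to use covariates is to fit least squares in each arm and subtract the intercepts (Lin, 2013). Once there are more covariates than units, each fit interpolates its arm, and one selects the fit whose slope has minimum norm (Shen et al., 2023).

Song (2025) studies this estimator in finite samples. That analysis treats the fluctuation with swap sensitivities and the bias with exchangeable pairs, and its bounds are expressed through oracle quantities. It does not determine which covariate matrices make the estimator consistent, or whether the two errors are related.

We show that they are closely related. In each arm the estimator is a weighted average $w^\top y$, with weights that depend only on the covariates and the assignment. The vector $\mathbb Ew$ determines the bias by definition. It turns out to control the variance as well.

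**Contributions.** Let $\kappa$ bound the condition number of the centered Gram matrix, and put $\mathsf M=\sqrt n\,\|\mathbb Ew\|_\infty$.

1. *An inequality for random principal subsystems* (Section 3). If a positive definite linear system is restricted to a random set of coordinates, the covariance of its solution is controlled by the largest coordinate of the mean solution, with constants free of the dimension.
2. *Variance and consistency* (Section 4.1). The worst-case standard deviation lies between $c\mathsf M$ and $C\mathsf M^\alpha$, for an explicit $\alpha=\alpha(\kappa)>0$. In balanced experiments, $\alpha=1$ for $\kappa\le2.49$. This gives a necessary and sufficient condition for uniform consistency.
3. *A phase transition* (Section 4.2). The best exponent tends to zero as $\kappa\to\infty$, even for binary outcomes.

**Related Work.** Lei and Ding (2021) and Chiang et al. (2023) allow growing dimension under vanishing leverage. Lu et al. (2023) reach $p$ proportional to $n$, with $p<n$, for a modified estimator. Su et al. (2023) use decorrelation to accommodate general fits, including interpolators. Lam et al. (2026) prove limit theorems for subsampled ridge regression, assuming independent covariate rows and a linear model. Park and Wager (2026) derive design-based variance estimators from Poincaré inequalities. To our knowledge, no earlier result characterizes consistency of the unmodified interpolating estimator for fixed covariates, or bounds its variance by its mean weights.

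Several of our tools come from homogenization. Expansions with the mean projected out are used by Bourgain (2018) and Kim and Lemm (2019), following Sigal. The cubic leading term in Lemma B.2 has a counterpart there. Our reflection form of the expansion is that of Eyre and Milton (1999), and the path decomposition in Lemma B.1 is in the spirit of the lace expansion (Brydges and Spencer, 1985). For random conductances on lattices, optimal variance estimates hold at every ellipticity contrast (Gloria and Otto, 2011). Our matrices have no spatial structure, and the analogous statement turns out to be false for them.

**Organization.** Section 2 gives the setup. Section 3 studies random principal subsystems, Section 4 applies the results to regression adjustment, and Section 5 concludes. Complete proofs are in the supplement.

## 2 SETUP AND BACKGROUND

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\delta_i$ for the standard basis vectors, $u=\mathbf 1/\sqrt n$, and $J=I-uu^\top$. For a random scalar or vector $\xi$, put $\widetilde\xi=\xi-\mathbb E\xi$ and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. For a selected set $\mathcal S\subset[n]$, put $T_i=\mathbb I\{i\in\mathcal S\}$, $\Pi=\operatorname{diag}(T_i)$ and $U=I-\Pi=\operatorname{diag}(U_i)$.

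### 2.1 Interpolating Regression Adjustment

The potential outcomes $y^{(1)},y^{(0)}\in\mathbb R^n$ are fixed, and the average treatment effect is $\tau=\bar y^{(1)}-\bar y^{(0)}$. The treated set $\mathcal S_1$ is uniform among sets of size $n_1$. Its complement $\mathcal S_0$ has size $n_0$.

**Assumption 1.** The covariate matrix $X\in\mathbb R^{n\times p}$ has centered columns and rank $n-1$. The nonzero eigenvalues of $G=XX^\top$ lie in $[1,\kappa]$. For $a\in\{0,1\}$, we have $n_a\ge2$ and $\rho_a:=n_a/n\ge\rho_*>0$.

Rescaling $X$ does not change the estimator, so only the ratio of the extreme eigenvalues is restricted.

Every proper principal submatrix of $G$ is invertible. By Song (2025, Proposition 1), the intercept of the minimum-norm fit on $\mathcal S$ is $w(\mathcal S)^\top y$, where $w$ vanishes off $\mathcal S$ and
$$
w_{\mathcal S}=\frac{G_{\mathcal{SS}}^{-1}\mathbf 1}{\mathbf 1^\top G_{\mathcal{SS}}^{-1}\mathbf 1}.
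$$
The estimator is $\hat\tau=w(\mathcal S_1)^\top y^{(1)}-w(\mathcal S_0)^\top y^{(0)}$. Equivalently, $z=\sqrt n\,w$ solves
$$
\min\{(z-u)^\top G(z-u):\ z=\Pi z,\ u^\top z=1\}.\tag{1}
$$
Comparison with equal weights on $\mathcal S$ gives
$$
\|z\|^2\le\kappa n/|\mathcal S|.\tag{2}
$$

*Remark 2.1.* Any positive definite matrix $Q$ can replace $G$ in (1): take $X=(JQJ)^{1/2}$, which does not increase the condition number. In particular, our results cover ridge adjustment with an unpenalized intercept and penalty $\lambda$, for any $p$ and any centered $X$. There $Q=XX^\top+\lambda I$ and $\kappa\le1+\|X\|^2/\lambda$.

### 2.2 Worst-case Bias and Variance

Let $\mathcal Y=\{y:n^{-1}\sum_i(y_i-\bar y)^2\le1\}$. The *mean weights* $\omega_a=\mathbb Ew(\mathcal S_a)$ depend only on $X$ and $n_a$. Define
$$
\mathsf B_a=\sup_{y\in\mathcal Y}|\omega_a^\top y-\bar y|=\sqrt n\,\|\omega_a-\mathbf 1/n\|,\qquad
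\mathsf S_a=\sup_{y\in\mathcal Y}\operatorname{sd}\big(w(\mathcal S_a)^\top y\big),\qquad
\mathsf M_a=\sqrt n\,\|\omega_a\|_\infty .
$$
Since the weights sum to one, $\mathsf S_a=\sup_{\|v\|=1}\operatorname{sd}(v^\top z)$ and
$$
n^{-1/2}\le\mathsf M_a\le n^{-1/2}+\mathsf B_a.\tag{3}
$$

**Gaps and Motivation.** Good conditioning alone does not make the estimator concentrate.

**Example 1.** Fix $\varepsilon\in(0,1/2)$. There are balanced experiments with $\kappa=(1+2\varepsilon)/(1-2\varepsilon)$ and $y^{(1)}=y^{(0)}\in\{0,\pm1\}^n$ such that
$$
\hat\tau=\big(2\,\mathbb I\{1\in\mathcal S_1\}-1\big)\frac{\varepsilon^3}{4-2\varepsilon^2}+o_P(1).
$$
The treatment has no effect, and the assignment of one unit decides the sign of the estimate. Appendix A gives the construction.

Some further feature of $X$ is therefore needed. We will see that $\mathsf M_a$ is the right one.

## 3 FINITE-SAMPLE ANALYSIS OF RANDOM PRINCIPAL SUBSYSTEMS

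For a positive definite matrix $A$, let $R=R_{\mathcal S}$ be $A_{\mathcal{SS}}^{-1}$ padded with zeros. In Sections 3.1 and 3.2, the $T_i$ are independent Bernoulli$(\rho)$ variables with $0<\rho<1$. Then $\mathbb ER\succeq\rho I/\|A\|$, so we can parametrize solutions by their means:
$$
x[A,m]=R(\mathbb ER)^{-1}m,\qquad \sigma(A,m)=\sup_{\|v\|=1}\operatorname{sd}\big(v^\top x[A,m]\big).
$$

### 3.1 Variance Control via the Mean

Put
$$
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda_\rho=2+\sqrt{2+2/\rho}.
$$

**Proposition 1.** *Let $A$ have condition number at most $\kappa$. If $\alpha\in(0,1]$ and $\theta\Lambda_\rho^\alpha<1$, then for every $m$,*
$$
\sigma(A,m)\le\frac{\Lambda_\rho}{\sqrt\rho\,(1-\theta\Lambda_\rho^\alpha)}\ \|m\|_\infty^\alpha\,\|m\|^{1-\alpha}.
$$

A Poincaré inequality would bound this variance by second moments of products of weights and residuals. Those involve fourth moments, and repeating the argument requires ever higher ones. We instead factor each Fourier coefficient separately, which gives a recursion that closes in $L^2$. See Appendix B.1.

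### 3.2 Amplification along a Tree

**Proposition 2.** *Let $\rho=1/2$. For every sufficiently large integer $k$ there is $L<\infty$ with the following property. For every $d\ge1$ there are*

- *a $K\times K$ symmetric matrix $A$ with spectrum in $[(2L+2)^{-1},2]$, where $k^d\le K\le4k^d$,*
- *a vector $m$ with $k^d$ entries equal to $k^{-d/2}$ and all others zero, and*
- *an index $o$,*

*such that* $\operatorname{sd}\big((A\,x[A,m])_o\big)\ge \exp(-70d)$.

The constant 70 does not depend on $k$. Thus the lower bound is $\|m\|_\infty^{140/\log k}$, an arbitrarily small power. The matrix $A^{-1}$ is a tree of stars joined by weak links. Each star combines $k$ inputs coherently, while each link loses only a constant factor. See Appendix B.2.

### 3.3 Passing to Complete Randomization

**Proposition 3.** *Let the $n\times n$ matrix $A$ have spectrum in $[1,\kappa]$, let $\|v\|=\|b\|=1$, and let $\rho\in[\rho_*,1-\rho_*]$ with $\rho n$ an integer. Replacing Bernoulli$(\rho)$ sampling by a uniform set of size $\rho n$ changes the mean and the standard deviation of $v^\top Rb$ by at most $C(\kappa,\rho_*)\,n^{-1/2}$.*

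The proof, in Appendix B.3, uses deletion and insertion identities like those of Song (2025).

## 4 MAIN RESULTS

### 4.1 Variance and Consistency

**Theorem 4 (Mean weights control the variance).** *Under Assumption 1, let $\alpha\in(0,1]$ satisfy $\theta\Lambda_{\rho_*}^\alpha<1$. Then, for each arm,*
$$
\sqrt{\frac{1-\rho_a}{\rho_a}}\ \mathsf M_a\ \le\ \mathsf S_a\ \le\ C(\kappa,\rho_*,\alpha)\,\mathsf M_a^{\alpha}.
$$
*One may always take $\alpha=\min\{1,\,2/(\sqrt\kappa\log\Lambda_{\rho_*})\}$. If $n_1=n_0$ and $\kappa\le2.49$, one may take $\alpha=1$.*

*Proof sketch.* The lower bound holds because a unit has weight zero whenever it is not selected. For the upper bound, we compare $z$ with the solution $Rb$ that has the same mean, and apply Propositions 1 and 3. Appendix C.1 gives the full proof. ∎

For bounded $\kappa$, the worst-case variance therefore vanishes exactly when $\max_a\|\omega_a\|_\infty=o(n^{-1/2})$.

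Let $\mathsf B=\mathsf B_0+\mathsf B_1$, which is the largest absolute bias of $\hat\tau$ over $y^{(0)},y^{(1)}\in\mathcal Y$. Let $\mathsf R$ be the largest root mean squared error over the same class.

**Corollary 5 (Consistency criterion).** *In the setting of Theorem 4,*
$$
c\,(\mathsf B+n^{-1/2})\ \le\ \mathsf R\ \le\ C\,(\mathsf B+n^{-1/2})^\alpha .
$$
*Hence, for fixed $\kappa$ and $\rho_*$, $\mathsf R\to0$ as $n\to\infty$ if and only if $\mathsf B\to0$. When $\alpha=1$ is admissible, $\mathsf R\asymp\mathsf B+n^{-1/2}$.*

*Proof.* We have $\max\{\mathsf B,\mathsf S_1\}\le\mathsf R\le\mathsf B+\mathsf S_0+\mathsf S_1$. Apply Theorem 4 and (3), noting that $\mathsf B$ is bounded by (2). ∎

*Remark 4.1 (Symmetric designs).* Suppose that the permutations preserving $G$ act transitively on the units, as for a circulant $G$. Then $\omega_a=\mathbf 1/n$, so $\hat\tau$ is unbiased and $\mathsf R\le Cn^{-\alpha/2}$.

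*Remark 4.2 (Uniformity matters).* In Example 1, exchanging the arms reverses the sign of $\hat\tau$. The estimator is therefore unbiased but inconsistent for that pair of outcomes. Corollary 5 says that the same covariates must produce a nonvanishing bias for another pair.

### 4.2 Phase Transition in the Condition Number

**Theorem 6 (Slow rates with small mean weights).** *For every $\varepsilon>0$ there are $\kappa<\infty$ and balanced experiments satisfying Assumption 1, with $n$ arbitrarily large and all potential outcomes in $\{0,1\}$, such that*
$$
0\le\omega_{a,i}\le\frac{16}{n}\quad\text{for all }a,i,\qquad\text{and}\qquad \operatorname{sd}(\hat\tau)\ge n^{-\varepsilon}.
$$

*Proof sketch.* We attach three groups of exchangeable units to the tree of Proposition 2. A fixed-point argument makes the mean weights on the tree proportional to $m$. The optimality conditions then force the total weight of one of the groups to fluctuate. Appendix C.2 gives the full proof. ∎

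**Discussion.** Let $\alpha^\star(\kappa)$ be the supremum of the $\alpha$ for which $\mathsf S_a\le C\mathsf M_a^\alpha$ holds uniformly over balanced experiments satisfying Assumption 1. Theorems 4 and 6 give
$$
\alpha^\star(\kappa)=1\ \ \text{for }\kappa\le2.49,\qquad
\alpha^\star(\kappa)>0\ \ \text{for all }\kappa,\qquad
\lim_{\kappa\to\infty}\alpha^\star(\kappa)=0 .
$$
The condition number thus affects the rate of convergence as well as the constant.

## 5 CONCLUSION

For well-conditioned covariates, one vector decides whether interpolating regression adjustment works. The Euclidean distance of the mean weights from uniform gives the worst-case bias, and their largest absolute entry controls the worst-case variance.

Three questions remain. First, we have not located the transition. The value 2.49 is only a sufficient threshold, and Theorem 6 uses very large condition numbers. Second, the mean weights in Theorem 6 are not uniform, so we do not know whether exact unbiasedness gives the rate $n^{-1/2}$ at every $\kappa$. Third, our bounds concern moments and do not provide a limit distribution.

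# Supplementary Material

Appendix A verifies Example 1. Appendices B and C prove the results of Sections 3 and 4.

## A DETAILS OF EXAMPLE 1

Let $n$ be even and $y_1=0$. Let $y_i=1$ for $n/2$ other units and $y_i=-1$ for the rest. Using Remark 2.1, take the quadratic form
$$
Q(\zeta)=\sum_i(1-\varepsilon y_i)\zeta_i^2+2\varepsilon\zeta_1g,\qquad g=y^\top\zeta/\sqrt n .
$$
Its spectrum lies in $[1-2\varepsilon,1+2\varepsilon]$. At $\zeta=z-u$ we have $g=w^\top y-\bar y$, and $(g,\zeta_1)$ is bounded by (2).

Given $(g,\zeta_1)$, the optimal weights are constant on the selected units of each sign class, with totals $(1\pm g)/2+o(1)$. Each class has $n/4+o_P(n)$ selected units, so its sum of the $\zeta_i^2$ is $g^2\pm g+\frac12+o_P(1)$. Uniformly on bounded sets, the objective therefore converges in probability to the strictly convex function
$$
1+2g^2-2\varepsilon g+\zeta_1^2+2\varepsilon\zeta_1g .
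$$
The variable $\zeta_1$ is free if $T_1=1$ and equals $-n^{-1/2}$ otherwise. Hence $g=\varepsilon/(2-\varepsilon^2T_1)+o_P(1)$. Subtracting the two arms gives the claim. ∎

## B DEFERRED PROOFS FROM SECTION 3

### B.1 Proof of Proposition 1

**Step 1: Expansion at a fixed mean.** In the Hilbert space of random vectors, the orthogonal projection onto $\{\eta:\eta=\Pi\eta,\ \mathbb E\eta=0\}$ is
$$
\mathcal Pf=\Pi f-\rho^{-1}\Pi\,\mathbb E[\Pi f].
$$
It annihilates both $c$ and $\Pi c$ when $c$ is deterministic. Put $\xi=x[A,m]-m$, $x_0=\Pi m/\rho$ and $\psi_0=x_0-m$. Since $\Pi AR=\Pi$, and $x[A,m]-x_0$ is in the range of $\mathcal P$,
$$
\mathcal PA\xi=0,\qquad (I-\mathcal P)\xi=\psi_0.\tag{4}
$$

Rescale $A$ to have spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, which leaves $\xi$ unchanged. Write $(I-A)(I+A)^{-1}=\theta B$ with $\|B\|\le1$, and let $\psi=(I+A)\xi/2$. Then $\xi=\psi+\theta B\psi$ and $A\xi=\psi-\theta B\psi$. Adding the equations in (4) gives $\psi=\psi_0+\theta(2\mathcal P-I)B\psi$. As $2\mathcal P-I$ is an isometry,
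$$
\xi=(I+\theta B)\sum_{d\ge0}\theta^d\psi_d,\qquad \psi_d=(2\mathcal P-I)B\psi_{d-1},\qquad \|\psi_d\|_{L^2}\le\frac{\|m\|}{\sqrt\rho}.\tag{5}
$$

For $d\ge1$ let $x_d=2\mathcal PB\psi_{d-1}$. Define
$$
\sigma_d=\sup_{\|v\|=1}\operatorname{sd}(v^\top\psi_d),\qquad N_d=\max_j\|(x_d)_j\|_{L^2}.
$$
The coordinate $(\mathcal Pf)_j=T_j(f_j-\mathbb E[f_j\mid T_j=1])$ has $L^2$ norm at most $\operatorname{sd}(f_j)$. Therefore
$$
N_0=\|m\|_\infty/\sqrt\rho,\qquad N_d\le2\sigma_{d-1}.\tag{6}
$$

**Step 2: From coordinates to all directions.**

**Lemma B.1.** *For every $d\ge0$,*
$$
\sigma_d\le\sum_{r=0}^d\sqrt{r+1}\,(1+1/\rho)^{r/2}N_{d-r}.
$$

*Proof.* Fix a unit vector $v$. For $\mathcal I\subset[n]$ put
$$
T_{\mathcal I}=\prod_{i\in\mathcal I}T_i,\qquad \chi_{\mathcal I}=\prod_{i\in\mathcal I}\frac{T_i-\rho}{\sqrt{\rho(1-\rho)}},\qquad \partial_{\mathcal I}=\prod_{i\in\mathcal I}\partial_i,
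$$
where $\partial_if=f|_{T_i=1}-f|_{T_i=0}$. The $\chi_{\mathcal I}$ form an orthonormal basis. Also put
$$
\pi_{r,j}=v^\top\big((2\Pi-I)B\big)^r\delta_j,\qquad q_{r,j}=\pi_{r,j}\big|_{T_j=0}.
$$
These polynomials have degree at most $r$, and
$$
(1-\rho)\sum_j\mathbb Eq_{r,j}^2\le\sum_j\mathbb E\pi_{r,j}^2\le1.\tag{7}
$$

For $d\ge1$ we have $\psi_d=x_d-B\psi_{d-1}$ and $x_d=\Pi(2B\psi_{d-1}+c_d)$ with $c_d$ deterministic. Use these relations and $\psi_0=x_0-m$ to expand $v^\top\psi_d$ in coordinates. Each term follows a path $i_0,i_1,\ldots$, where position $r$ refers to $(\psi_{d-r})_{i_r}$. Say that the term *marks* $i_r$ at position $r$ if it comes from the summand $(x_{d-r})_{i_r}$. Every term is a constant times the product of the $T_i$ over its marked indices.

Fix $\mathcal I\ne\emptyset$. A term is orthogonal to $\chi_{\mathcal I}$ unless it marks every element of $\mathcal I$. Group the remaining terms by the first position $r$ at which all of $\mathcal I$ has been marked, and by $j=i_r\in\mathcal I$.

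Within a group, the choices from position $r$ onward sum to $(x_{d-r})_j$. The earlier choices are the terms of $\pi_{r,j}$ that mark all of $\mathcal I\setminus j$ and do not mark $j$. They sum to $T_{\mathcal I\setminus j}\,\partial_{\mathcal I\setminus j}q_{r,j}$. Since $(x_{d-r})_j$ contains the factor $T_j$,
$$
\mathbb E[\chi_{\mathcal I}\,v^\top\psi_d]=\sum_{r=0}^d F_r(\mathcal I),\qquad
F_r(\mathcal I)=\sum_{j\in\mathcal I}\mathbb E\big[\chi_{\mathcal I}T_{\mathcal I}\,(\partial_{\mathcal I\setminus j}q_{r,j})\,(x_{d-r})_j\big].
$$

The derivative here is independent of $(T_i)_{i\in\mathcal I}$ and vanishes if $|\mathcal I|>r+1$. Moreover $\mathbb E[\chi_{\mathcal I}^2T_{\mathcal I}]=(1-\rho)^{|\mathcal I|}$. Applying Cauchy–Schwarz to each expectation and then to the sum over $j$ gives
$$
\sum_{\mathcal I\neq\emptyset}F_r(\mathcal I)^2\le(r+1)N_{d-r}^2\,(1-\rho)\sum_j\sum_{\mathcal V}(1-\rho)^{|\mathcal V|}\,\mathbb E(\partial_{\mathcal V}q_{r,j})^2 .
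$$
For a polynomial $q$ of degree at most $r$, Parseval's identity yields
$$
\sum_{\mathcal V}(1-\rho)^{|\mathcal V|}\mathbb E(\partial_{\mathcal V}q)^2=\sum_{\mathcal W}(1+1/\rho)^{|\mathcal W|}\,\mathbb E[q\chi_{\mathcal W}]^2\le(1+1/\rho)^r\,\mathbb Eq^2 .
$$
Now use (7) and the triangle inequality in $\ell^2$ over $\mathcal I\ne\emptyset$. ∎

**Step 3: Summation.** Write $\Lambda=\Lambda_\rho$. Since $r+1\le2^r$, Lemma B.1 gives $\sigma_d\le\sum_r(\Lambda-2)^rN_{d-r}$. Induction with (6) shows that $N_d\le\Lambda^dN_0$ and $\sigma_d\le\Lambda^{d+1}N_0/2$. Taking a geometric mean with the bound in (5),
$$
\sigma_d\le\frac{\Lambda}{2\sqrt\rho}\,\Lambda^{\alpha d}\,\|m\|_\infty^\alpha\|m\|^{1-\alpha}.
$$
Finally, $\sigma(A,m)\le2\sum_d\theta^d\sigma_d$ by (5). ∎

### B.2 Proof of Proposition 2

**Step 1: The dual system.** Let $\rho=1/2$, and let $H$ be complex symmetric with positive definite real part. For a deterministic $m$ and a mean-zero random vector $g$, called the *drive*, consider
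$$
e=Ue,\qquad UH\widetilde e=U(m+g).\tag{8}
$$
If $e=Ue$, Cauchy–Schwarz gives
$$
|\mathbb Ee_i|^2\le\tfrac12\mathbb E|e_i|^2\le\mathbb E|\widetilde e_i|^2.\tag{9}
$$
Hence $\operatorname{Re}\mathbb E[e^*H\widetilde e]\ge\frac12\lambda_{\min}(\operatorname{Re}H)\|e\|_{L^2}^2$. So (8) has a unique solution, which is analytic in $H$. If $\operatorname{Re}H\succeq I/2$, it satisfies $\|e\|_{L^2}\le4\|m+g\|_{L^2}$.

Suppose that $H=A^{-1}$ is real and $g=0$. Then $x=m-H\widetilde e$ satisfies $Ux=0$, $\mathbb Ex=m$ and $\Pi Ax=\Pi(Am+\mathbb Ee)$. Thus $x=x[A,m]$, and (9) gives
$$
\operatorname{sd}\big((Ax)_o\big)=\operatorname{sd}(e_o)\ge|\mathbb Ee_o|.\tag{10}
$$

Below, $\Gamma$ denotes $H_{\mathcal S^c\mathcal S^c}^{-1}$ padded with zeros.

**Step 2: One weak link.** Split the indices into a lower part, which contains the support of $m$, and an upper part. Suppose that the two diagonal blocks of $H$ are real and positive definite. Suppose also that the only entries joining them are $H_{ij}=H_{ji}=t$, with $i$ lower and $j$ upper.

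Let $e(t)$ solve (8) with $g=0$. Write $\Gamma=\Gamma(0)$ and $\beta=\operatorname{Cov}(\Gamma_{ii},e_i(0))$. Let $\varphi^{(j)}$ solve (8) on the upper part alone, with $m=0$ and drive $\widetilde\Gamma_{jj}\delta_j$.

**Lemma B.2.** *For every upper index $o$, as $t\to0$,*
$$
\mathbb Ee_o(t)=-t^3\beta\,\mathbb E\varphi_o^{(j)}+O(t^4),
$$
$$
\operatorname{Cov}(\Gamma_{oo}(t),e_o(t))=-t^3\beta\,\big\{\operatorname{Cov}(\Gamma_{oo},\varphi_o^{(j)})+\mathbb E\Gamma_{oj}^3\big\}+O(t^4).
$$

*Proof.* Each part solves its own copy of (8) on the product probability space. The upper drive is $-t\widetilde e_i\delta_j$, and the lower drive is $-t\widetilde e_j\delta_i$. Uniqueness gives two rules.

(a) Solving (8) on one part commutes with averaging over the indicators of the other part.

(b) If $m=0$ and the drive $g$ averages to zero over the indicators of the other part, the solution is $\Gamma g$.

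Write $e(t)=\sum_rt^re^{[r]}$ and $h=\widetilde e_i^{[0]}$, and let $\mathbb E_-$ average over the lower indicators. The upper part of $e^{[0]}$ vanishes. Hence so do the lower part of $e^{[1]}$ and the upper part of $e^{[2]}$. By (b), $e^{[1]}=-h\Gamma\delta_j$.

The lower drive at order two is therefore
$$
h\widetilde\Gamma_{jj}\delta_i+h(\mathbb E\Gamma_{jj})\delta_i .
$$
By (b), the first summand contributes $h\widetilde\Gamma_{jj}\Gamma_{ii}$ to $e_i^{[2]}$. By (a), the second contributes a function of the lower indicators only. Thus $\mathbb E_-\widetilde e_i^{[2]}=\beta\widetilde\Gamma_{jj}$, and (a) gives $\mathbb E_-e_o^{[3]}=-\beta\varphi_o^{(j)}$. We have shown that
$$
e_o(t)=-th\Gamma_{oj}+O(t^3),\qquad \mathbb E_-e_o(t)=-t^3\beta\varphi_o^{(j)}+O(t^4).
$$
The resolvent expansion gives $\Gamma_{oo}(t)=\Gamma_{oo}+t^2\Gamma_{oj}^2\Gamma_{ii}+O(t^3)$. Both claims follow, using $\mathbb Eh=0$, $\mathbb E[h\Gamma_{ii}]=\beta$ and the independence of the two parts. ∎

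**Step 3: One star.** A *star* has a head $o$ and $k$ ports. Its matrix is
$$
H=I+Lcc^\top,\qquad c=\delta_o-\iota,\qquad \iota=k^{-1/2}\sum_{j\text{ port}}\delta_j .
$$
Here $\Gamma=U-Ucc^\top U/(L^{-1}+\|Uc\|^2)$, so $\Gamma_{oj}\ge0$ for every port $j$. Let $\varphi=k^{-1/2}\sum_j\varphi^{(j)}$, whose drive is $g=k^{-1/2}\sum_j\widetilde\Gamma_{jj}\delta_j$. Put
$$
\gamma'=\mathbb E\varphi_o,\qquad \gamma=\operatorname{Cov}(\Gamma_{oo},\varphi_o)+\sqrt k\,\mathbb E\Gamma_{oj}^3 .
$$
By symmetry of the ports, the two factors multiplying $-t^3\beta$ in Lemma B.2 are $\gamma'/\sqrt k$ and $\gamma/\sqrt k$.

**Lemma B.3.** *For every sufficiently large $k$ there is $L$ such that $\gamma,\gamma'\ge1/50$.*

*Proof.* First fix $k$ and let $L\to\infty$. Then $\Gamma$ tends to the orthogonal projection onto $\operatorname{range}(U)\cap c^\perp$, and $g$ converges with it. The vector $\varphi$ minimizes
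$$
\tfrac12\mathbb E\big[\|\widetilde\varphi\|^2+L(c^\top\widetilde\varphi)^2\big]-\mathbb E[g^\top\varphi]
$$
over the finite-dimensional space $\{\varphi=U\varphi\}$. By (9), the unpenalized objective is strictly convex. So $\varphi$ converges to its minimizer under the constraint that $c^\top\varphi$ is constant.

With positive probability the whole star is selected, and then $\varphi=0$. The constant must therefore be zero. In the limit, $\varphi$ thus ranges over vectors with $\varphi=\Gamma\varphi$, and the optimality condition is
$$
\varphi=\Gamma(g+\mathbb E\varphi).
$$
Symmetry and $c^\top\varphi=0$ give $\mathbb E\varphi=\gamma'(\delta_o+\iota)$. Also $\Gamma\iota=\Gamma\delta_o$, because $\Gamma c=0$.

Now let $k\to\infty$ in these limiting objects, with errors measured in $L^2$. We have $\|Uc\|^2=U_o+\frac12+o(1)$, and the entries of $\Gamma$ are bounded by one. Hence $\Gamma_{oo}=U_o/3+o(1)$, and $\Gamma_{jj}=U_j+o(1)$ for each port. It follows that $g=(U-I/2)\iota+o(1)$ and $\Gamma g=\Gamma\delta_o/2+o(1)$. Since $\gamma'$ is bounded by Step 1,
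$$
\varphi_o=(\tfrac12+2\gamma')\,U_o/3+o(1).
$$
Taking expectations gives $\gamma'\to1/8$. Then $\varphi_o=U_o/4+o(1)$, so $\operatorname{Cov}(\Gamma_{oo},\varphi_o)\to1/48$. The other term in $\gamma$ is nonnegative. ∎

**Step 4: The tree.** A tree of depth zero is a single index, called a *source*. It has $H=1$ and is its own head. A tree of depth $d$ is a star in which each port is linked, by an entry $t$, to the head of a separate tree of depth $d-1$. Its head is the head $o$ of this star.

The tree has $k^d$ sources and $K=k^d+(k+1)(k^d-1)/(k-1)\le4k^d$ indices. Let $m$ equal $k^{-d/2}$ on the sources and zero elsewhere. The links form a matching, so together they have operator norm $|t|$. Therefore $F(t)=\mathbb Ee_o(t)$ is analytic for $|t|<1$, and $|F(t)|\le4$ for $|t|\le1/2$.

We claim that the coefficient of $t^{3d}$ in $F$ is
$$
\tfrac12(-1)^d\gamma'\gamma^{d-1}.\tag{11}
$$
Give each link its own variable, and first take $m=\delta_s$ for one source $s$. Let $t_1,\dots,t_d$ be the variables on the path from $s$ to $o$. By the first formula of Lemma B.2, the Taylor series of $\mathbb Ee_o$ is divisible by each $t_r^3$. Its only possible monomial of total degree $3d$ is thus $t_1^3\cdots t_d^3$, and we may set all other links to zero.

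At an isolated source, $e=2U$ and $\Gamma=U$, so $\beta=1/2$. By the second formula of Lemma B.2, each of the first $d-1$ links multiplies the leading coefficient of $\beta$ by $-\gamma/\sqrt k$. By the first formula, the last link contributes $-\gamma'/\sqrt k$. Summing over the $k^d$ sources with weight $k^{-d/2}$ proves (11).

**Step 5: Choosing the link strength.** By Cauchy's estimate, the coefficient of $s^r$ in $F(s/8)$ has modulus at most $4\cdot4^{-r}$. By (11) and Lemma B.3, the coefficient of $s^{3d}$ has modulus at least $\frac12\,25600^{-d}$.

Truncate the series at degree $N=50d$. The error on $[-1,1]$ is at most $2\cdot4^{-N}$. Bernstein's inequality states that a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $3^N$ inside the ellipse with foci $\pm1$ and semiaxes summing to 3. This ellipse contains the unit disc, so every coefficient of such a polynomial is at most $3^N$ in modulus. Consequently
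$$
\tfrac12\,25600^{-d}\le3^N\max_{t\in[-1/8,1/8]}|F(t)|+2(3/4)^N .
$$
The last term is at most $\frac14\,25600^{-d}$. Hence some real $t$ with $|t|\le1/8$ satisfies
$$
|F(t)|\ge\tfrac14(25600\cdot3^{50})^{-d}\ge \exp(-70d).
$$
For this $t$, the spectrum of $H$ lies in $[1/2,2L+2]$. Take $A=H^{-1}$ and apply (10). ∎

### B.3 Proof of Proposition 3

For $i\in\mathcal S$ and $j\notin\mathcal S$, block inversion gives
$$
R_{\mathcal S}-R_{\mathcal S\setminus i}=\frac{R_{\mathcal S}\delta_i\delta_i^\top R_{\mathcal S}}{(R_{\mathcal S})_{ii}},\qquad
R_{\mathcal S\cup j}-R_{\mathcal S}=\frac{(I-R_{\mathcal S}A)\delta_j\delta_j^\top(I-AR_{\mathcal S})}{(A-AR_{\mathcal S}A)_{jj}} .
$$
The denominators are at least $1/\kappa$ and $1$, respectively. Let $F(\mathcal S)=v^\top R_{\mathcal S}b$. Then $|F|\le1$, and Cauchy–Schwarz gives
$$
\sum_{i=1}^n|F(\mathcal S\,\triangle\,\{i\})-F(\mathcal S)|\le C\quad\text{for every }\mathcal S .
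$$

Let $\mathcal S^t$ consist of the first $t$ entries of a uniform permutation. Let $\mu_t$ and $s_t$ be the mean and standard deviation of $F(\mathcal S^t)$. The last display implies
$$
\big|\mathbb E[F(\mathcal S^{t+1})\mid\mathcal S^t]-F(\mathcal S^t)\big|\le\frac C{n-t},\qquad
\big|\mathbb E[F(\mathcal S^{t})\mid\mathcal S^{t+1}]-F(\mathcal S^{t+1})\big|\le\frac C{t+1}.
$$
Conditional expectation does not increase variance. So $\mu_t$ and $s_t$ change by $O(1/n)$ per step while $|t-\rho n|\le\rho_*n/2$. Since both are bounded, for all $t$,
$$
|\mu_t-\mu_{\rho n}|+|s_t-s_{\rho n}|\le C|t-\rho n|/n .
$$
Under Bernoulli sampling, $F$ has mean $\mathbb E\mu_N$ and variance $\mathbb Es_N^2+\operatorname{Var}(\mu_N)$, where $N\sim\operatorname{Bin}(n,\rho)$. The claim follows from $\|N-\rho n\|_{L^2}\le\sqrt n$. ∎

## C DEFERRED PROOFS FROM SECTION 4

### C.1 Proof of Theorem 4

Drop the arm index. Expectations refer to complete randomization.

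**Lower bound.** Since $w_i=T_iw_i$, we have $\omega_i^2\le\rho\,\mathbb Ew_i^2$. Thus $\operatorname{Var}(w_i)\ge\omega_i^2(1-\rho)/\rho$. Take $y=\sqrt n\,\delta_i\in\mathcal Y$ and maximize over $i$.

**Upper bound.** Let $A=G+uu^\top$ and $m=\mathbb Ez$. Then $\|m\|_\infty=\mathsf M$, and $\|m\|\le C$ by (2). Put $b=(\mathbb ER)^{-1}m$ and $x=Rb$.

By Proposition 3, $\mathbb ER$ differs from its Bernoulli counterpart by $O(n^{-1/2})$ in operator norm. Both matrices dominate $\rho I/\kappa$, so their inverses also differ by $O(n^{-1/2})$. Propositions 1 and 3, together with (3), give
$$
s:=\sup_{\|v\|=1}\operatorname{sd}(v^\top x)\le\sigma(A,m)+Cn^{-1/2}\le C\mathsf M^\alpha.\tag{12}
$$

It remains to compare $z$ with $x$. The difference $\eta=z-x$ has mean zero and is supported on $\mathcal S$. The scalar $h=u^\top\eta=1-u^\top x$ has mean zero, so $\|h\|_{L^2}\le s$.

Let $P_0$ be the Euclidean projection onto the sum-zero vectors supported on $\mathcal S$. By symmetry, $\mathbb EP_0=\varrho J$, where $\varrho=(\rho n-1)/(n-1)\ge\rho/2$. Define
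$$
\eta_0=\rho^{-1}h\,\Pi u-\varrho^{-1}P_0\,\mathbb E[\rho^{-1}h\,\Pi u].
$$
Because $u^\top\Pi u=\rho$ and $\mathbb Eh=0$, the expectation in this formula is orthogonal to $u$. Hence $\eta_0$ has mean zero, is supported on $\mathcal S$, and satisfies $u^\top\eta_0=h$ and $\|\eta_0\|_{L^2}\le Cs$.

Optimality in (1) gives $\Pi Az=\lambda\Pi u$ for a random scalar $\lambda$, while $\Pi Ax=\Pi b$. The vector $\eta-\eta_0$ is supported on $\mathcal S$, is orthogonal to $u$, and has mean zero. Therefore
$$
\mathbb E\big[(\eta-\eta_0)^\top A\eta\big]=\mathbb E\big[(\eta-\eta_0)^\top(\lambda u-b)\big]=0 .
$$
It follows that $\|\eta\|_{L^2}\le\sqrt\kappa\,\|\eta_0\|_{L^2}\le Cs$. By (12), $\mathsf S\le s+\|\eta\|_{L^2}\le C\mathsf M^\alpha$.

The stated choices of $\alpha$ follow from $\log(1/\theta)>2/\sqrt\kappa$ and $\Lambda_{1/2}=2+\sqrt6$. In the balanced case, $\theta\Lambda_{1/2}<1$ means $\kappa<\big((3+\sqrt6)/(1+\sqrt6)\big)^2=2.495\ldots$ ∎

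### C.2 Proof of Theorem 6

We may assume that $\varepsilon<1/2$. Fix $k$ as in Proposition 2 with $70/\log k<\varepsilon$, take $A,m,o,K$ from that proposition, and let $d\to\infty$. No constant below depends on $d$. Write $\langle f,g\rangle_A=f^\top Ag$.

Take $n=4K$ units, divided into a core $\mathcal C$ and groups $\mathcal J_1,\mathcal J_2,\mathcal J_3$, each of size $K$. Let $\mathcal J=\bigcup_q\mathcal J_q$ and $\ell_q=n^{-1/2}\sum_{i\in\mathcal J_q}\zeta_i$. For constants $r,D$ to be chosen, and $f$ in the ball
$$
\mathcal B=\{f\in\mathbb R^K:\mathbf 1^\top f=0,\ \|f\|_A\le r\},
$$
define
$$
Q_f(\zeta)=\|\zeta_{\mathcal C}-\ell_1f-\ell_2\delta_o\|_A^2+D\|\zeta_{\mathcal J}\|^2 .
$$
The map $\zeta\mapsto(\zeta_{\mathcal C}-\ell_1f-\ell_2\delta_o,\zeta_{\mathcal J})$ and its inverse are uniformly bounded. So the condition number of $Q_f$ is bounded uniformly in $d$ and $f$.

By Remark 2.1, $Q_f$ defines a covariate matrix. From now on, $z$ is the corresponding minimizer in (1) for a uniform set $\mathcal S$ of size $n/2$, and $\zeta=z-u$. Both arms have this law.

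**Step 1: Group totals.** Let $\mathcal G$ be the event that each of the four parts has between $K/4$ and $3K/4$ selected units. Its probability tends to one.

On $\mathcal G$, compare $z$ with the feasible vector that equals $u$ on $\mathcal J\cap\mathcal S$ and is constant on $\mathcal C\cap\mathcal S$. The core part of this vector has norm at most 4. The unselected units of $\mathcal J$ contribute equally to the second term of $Q_f$ for both vectors. Hence
$$
D\|\zeta_{\mathcal J\cap\mathcal S}\|^2\le C(1+r)^2,
$$
with $C$ independent of $r$ and $D$. Choose $D=D(r)$ so that $\|\zeta_{\mathcal J\cap\mathcal S}\|\le1/32$. Each unselected unit of $\mathcal J_q$ contributes $-1/n$ to $\ell_q$. On $\mathcal G$, therefore,
$$
\ell_q\in\Big[-\frac7{32},-\frac1{32}\Big],\qquad
\sum_{i\in\mathcal C}w_i=\frac14-\sum_q\ell_q\in\Big[\frac{11}{32},\frac{29}{32}\Big].\tag{13}
$$
By (2), the complement of $\mathcal G$ contributes $o(1)$ to the expectations in the next step, uniformly in $f\in\mathcal B$.

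**Step 2: Fixing the mean weights.** Let $\mathcal V$ be the space of sum-zero vectors supported on $\mathcal C\cap\mathcal S$. Let $P$ and $P_0$ be the $A$-orthogonal and Euclidean projections onto it.

On $\mathcal G$, let $z^\flat$ spread the sum of $z_{\mathcal C}$ evenly over $\mathcal C\cap\mathcal S$. Then $\|z^\flat\|\le4$ and $z_{\mathcal C}-z^\flat\in\mathcal V$. Optimality in the directions of $\mathcal V$ gives
$$
z_{\mathcal C}=(I-P)z^\flat+P(u_{\mathcal C}+\ell_1f+\ell_2\delta_o).
$$
By (13), $\langle f,z_{\mathcal C}\rangle_A\le-\|Pf\|_A^2/32+Cr$ on $\mathcal G$.

Next,
$$
\|Pf\|_A^2=\sup_{v\in\mathcal V\setminus\{0\}}\frac{(v^\top Af)^2}{v^\top Av}\ge\frac12\|P_0Af\|^2 .
$$
By symmetry, $\mathbb EP_0\succeq J_K/3$, where $J_K$ is the centering matrix on $\mathbb R^K$. Also $\|J_KAf\|\ge f^\top Af/\|f\|$, since $\mathbf 1^\top f=0$. Thus $\mathbb E\|Pf\|_A^2\ge c\|f\|_A^2$.

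Put $h(f)=\mathbf 1^\top\mathbb Ez_{\mathcal C}/\mathbf 1^\top m$. Since $\mathbf 1^\top m/\sqrt n\in[1/4,1/2]$, (13) gives $h(f)\in[1/2,4]$ for large $d$. The map
$$
\Phi(f)=\mathbb Ez_{\mathcal C}-h(f)\,m
$$
is continuous and takes sum-zero values. When $\|f\|_A=r$,
$$
\langle f,\Phi(f)\rangle_A\le-cr^2+Cr+o(1),
$$
where $c$ and $C$ do not depend on $r$ or $D$. Fix $r$ so large that the right side is negative for all large $d$.

Then $\Phi$ has a zero in $\mathcal B$. Otherwise Brouwer's theorem would give a fixed point of $r\Phi/\|\Phi\|_A$, at which the inner product would be positive. Fix such a zero $f$.

Now $\mathbb Ez_{\mathcal C}=hm$. Since $n\le16k^d$, the mean weights on the core lie in $[0,16/n]$. By symmetry, those on $\mathcal J_q$ all equal $(1/4+\mathbb E\ell_q)/K$, which lies in $[0,1/n]$ for large $d$ by (13).

**Step 3: A group total fluctuates.** Constants may now depend on $r$ and $D$. Let
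$$
s=n^{-1/2}+\max_q\operatorname{sd}(\ell_q),\qquad v=A(\zeta_{\mathcal C}-\ell_1f-\ell_2\delta_o).
$$
On $\mathcal S$, half the gradient of $Q_f$ equals $\lambda u$ for a random scalar $\lambda$. Both $\lambda$ and $\|v\|$ are bounded, by (2). Put $\nu_q=|\mathcal J_q\cap\mathcal S|/n$. Summing the optimality conditions over the selected units of $\mathcal J_3$ and of $\mathcal J_2$ gives
$$
\lambda\nu_3=D(\ell_3+\tfrac14-\nu_3),\qquad (\lambda+v_o)\nu_2=D(\ell_2+\tfrac14-\nu_2).
$$
Since $\|\nu_q-1/8\|_{L^2}\le n^{-1/2}$, both $\lambda$ and $v_o$ have standard deviation at most $Cs$. Hence $\operatorname{sd}((Az_{\mathcal C})_o)\le Cs$.

Let $R$ be formed from $A$ and $\mathcal C\cap\mathcal S$. The optimality conditions on the core read
$$
z_{\mathcal C}=R\,\big\{A(u_{\mathcal C}+\ell_1f+\ell_2\delta_o)+\lambda u_{\mathcal C}\big\}.
$$
Let $b$ be the expectation of the vector in braces. Then $\|b\|\le C$ and $\|z_{\mathcal C}-Rb\|_{L^2}\le Cs$. Consequently
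$$
\|(\mathbb ER)b-hm\|\le Cs,\qquad \operatorname{sd}\big((ARb)_o\big)\le Cs .
$$

Apply Proposition 3 to a fixed multiple of $A\oplus I_{3K}$. Since $s\ge n^{-1/2}$, both bounds also hold under Bernoulli$(1/2)$ sampling. Under that law, the first gives $\|b-h(\mathbb ER)^{-1}m\|\le Cs$. The second then gives
$$
h\,\operatorname{sd}\big((A\,x[A,m])_o\big)\le Cs .
$$
By Proposition 2 and $n\ge k^d$, we obtain $s\ge c\exp(-70d)\ge c\,n^{-70/\log k}$.

For large $d$, some $q$ therefore has $\operatorname{sd}(\ell_q)\ge n^{-\varepsilon}$. Let $y^{(1)}$ be the indicator of $\mathcal J_q$ and let $y^{(0)}=0$. Then $\hat\tau-\tau=\ell_q$, which completes the proof. ∎
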